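# Minimax Rates and Computational Hardness of Hinge-Loss Maximum Margin Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maximum margin discriminant analysis (MMDA) extracts features by training a sequence of support vector machines (SVMs), each orthogonal to its predecessors. Every step is a strongly convex problem with efficient approximation algorithms. We study the cost of approximating the sequence itself, for bounded kernels and features whose norms are bounded below. For the hinge loss and a fixed regularization parameter $\lambda\le 1/(216s^2)$, the minimax rate for estimating the $s$th feature from $m$ patterns is exactly $m^{-1/2^s}$. In the worst case, therefore, only about $\log_2\log_2 m$ features are determined by the data. Even when the training set is given exactly, approximating the $s$th unit feature within distance $2/3$ is as hard as PosSLP, the sign problem for arithmetic circuits, if $s$ is part of the input. For the squared hinge loss, linear-kernel features can be approximated in polynomial time, but the worst-case sample size is still exponential in $s$. All lower bounds use the linear kernel.**

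***Index Terms*—Feature extraction, support vector machines (SVMs), deflation, minimax rates, computational complexity.**

## I. Introduction

A SINGLE separating hyperplane gives only one feature, and many applications call for several. Maximum margin discriminant analysis (MMDA) [1] obtains them by deflation: it trains a support vector machine (SVM), restricts attention to the orthogonal complement of the weight vector, and repeats. The same scheme underlies the recursive SVM [2] and, when its classifier is an SVM, iterative nullspace projection for removing attributes from learned representations [3].

Tsang, Kocsor, and Kwok [4] scaled MMDA to large data sets with core vector machines. Each step is solved within a factor $(1+\epsilon)^2$ as a constrained enclosing ball problem. Their stated running time is polynomial in $1/\epsilon$ and the number $s$ of features, and is independent of the training set size when random sampling is used. This guarantee treats the earlier features as given. However, an error in one feature changes the constraints of all later problems. It was left open whether the output is close to the actual MMDA features, and whether any efficient algorithm can ensure this.

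Related results suggest a positive answer. The weight vector of one regularized SVM is estimated from $m$ patterns at the rate $m^{-1/2}$ [5]. So are the features of kernel principal component analysis, given eigenvalue gaps [6]. Moreover, inexact deflation for principal components requires only polynomially small errors per step [7], [8]. These deflation analyses rely on the quadratic objective, and we know of no counterpart for large-margin features.

In this paper, we show that the worst-case answer is negative and determine the loss of accuracy. The kernel is bounded and the features have norms bounded below throughout, so the effects are not caused by normalizing a vanishing vector.

1) With the hinge loss of the standard SVM, and fixed regularization $\lambda\le1/(216s^2)$, the minimax error of the $s$th feature has order $m^{-1/2^s}$. Likewise, a relative error $\epsilon$ in each step's objective causes a worst-case error of order $\epsilon^{1/2^s}$.
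2) With the hinge loss, approximating the $s$th feature of a given training set within a constant is PosSLP-hard. Thus, each step is solvable in polynomial time, but the sequence is not unless PosSLP is.
3) With the squared hinge loss used in [4], the rate is $m^{-1/2}$ and linear-kernel features can be approximated in polynomial time. Nevertheless, for $\lambda\le1/(32s^2)$, the worst-case sample size and $1/\epsilon$ must both be exponential in $s$.

The upper bounds on the error hold for every bounded kernel. The lower bounds are worst-case statements for the linear kernel. They do not contradict the per-step guarantee of [4].

Several ingredients are known. Square-root stability of a single convex program is classical [9], and exponents of the form $2^{-s}$ occur in error bounds for semidefinite programs [10]. Etessami and Yannakakis [11] proved PosSLP-hardness of approximation problems by amplifying doubly exponentially small quantities. Simulating arithmetic by curved gates on very small numbers appears in [12]. Our contribution is to show that orthogonal SVM steps realize these effects, and that the square-root loss can occur at every step.

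Section II reviews MMDA, and Section III bounds the propagation of errors. Sections IV and V treat statistical lower bounds and computational complexity, respectively, and Section VI concludes. Longer proofs are collected in Appendices I–VI.

We write $a'b$ for the inner product, $e_i$ for coordinate vectors, and $(t)_+=\max(t,0)$. The orthogonal projector onto a subspace $W$ is $\Pi_W$, and the norm of an operator is its spectral norm.

## II. Maximum Margin Discriminant Analysis

### A. The Features

Let $\varphi$ map patterns into the unit ball of a separable Hilbert space, and let $P$ be a distribution of pairs $(x,y)$ with $y=\pm1$. For $q\in\{1,2\}$, put $\ell(t)=(1-t)_+^q/q$ and

$$F_P(w,b)=\frac\lambda2\left(\|w\|^2+b^2\right)+\mathbb E\,\ell\big(y(w'\varphi(x)+b)\big),\qquad 0<\lambda\le1. \tag{1}$$

Let $v_P(W)$ be the pair $(w,b)$ minimizing (1) subject to $w\perp W$. MMDA starts from $W_0=\{0\}$ and sets

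$$(w_j,b_j)=v_P(W_{j-1}),\qquad W_j=W_{j-1}+\operatorname{span}(w_j),\qquad u_j=w_j/\|w_j\|.$$

We set $u_j=0$ if $w_j=0$. We call $P$ *$(s,\rho)$-regular* if $\|w_j\|\ge\rho$ for all $j\le s$, where $0<\rho\le1$.

A training set of size $m$ is identified with its empirical distribution, and the usual SVM parameter is $C=1/(\lambda m)$. The case $q=2$ is then the formulation in [4], and $q=1$ is its hinge-loss version.

Inexact optimization is modeled as follows. A sequence $(\hat w_j,\hat b_j)$, $j\le s$, is an *$\epsilon$-accurate run* for $P$ if each $\hat w_j$ is orthogonal to $\hat w_1,\ldots,\hat w_{j-1}$ and $F_P(\hat w_j,\hat b_j)$ is at most $1+\epsilon$ times the minimum under these constraints.

### B. Weighted Configurations

Our examples are finite sets of points $z_i\in\mathbb R^d$ with masses $p_i>0$ and objective

$$G(w)=\tfrac12\|w\|^2+\sum_i p_i\,\ell(z_i'w). \tag{2}$$

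A vector $w\perp W$ minimizes $G$ on $W^\perp$ if

$$w-\sum_i p_i\alpha_i z_i\in W\quad\text{for some }\alpha_i\in-\partial\ell(z_i'w). \tag{3}$$

For the hinge loss, $\alpha_i=1$ if $z_i'w<1$ (the point is *active*), and $\alpha_i=0$ if $z_i'w>1$ (it is *inactive*). Any $\alpha_i\in[0,1]$ is allowed if $z_i'w=1$. We call $p_i\alpha_iz_i$ the *contribution* of $z_i$. If the vector in (3) is within distance $t$ of $W$, strong convexity shows that $G(w)$ is within $t^2/2$ of the minimum.

Suppose that $\|z_i\|\le R$ and $\lambda R^2\sum_ip_i\le1$. Define $P$, with the linear kernel, by giving probability $\lambda R^2p_i/2$ to each of $(z_i/R,1)$ and $(-z_i/R,-1)$. Split the remaining probability equally between $(0,1)$ and $(0,-1)$. By symmetry the optimal bias is zero, and

$$F_P(Rw,0)=\lambda R^2G(w)+\text{a nonnegative constant}. \tag{4}$$

Hence, the features of $P$ are those of $G$ multiplied by $R$. The same symmetry shows that our lower bounds also hold when the bias is unpenalized or absent.

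## III. Propagation of Errors

The effect of perturbing the constraints depends on the loss.

*Lemma 1:* For every $P$ and all finite-dimensional subspaces $W$ and $\tilde W$,

$$\|v_P(W)-v_P(\tilde W)\|\le7\lambda^{-3/2}\,\|\Pi_W-\Pi_{\tilde W}\|^{q/2}.$$

Iterating this estimate gives the following bounds.

*Theorem 1:* Let $P$ be $(s,\rho)$-regular, and put $A=17/(\rho\lambda^{3/2})$. For an $\epsilon$-accurate run with unit features $\hat u_j$, the error $\Delta=\max_{j\le s}\|\hat u_j-u_j\|$ satisfies

$$\Delta\le\frac{2A^2}{\lambda}\,\epsilon^{1/2^s}\quad(q=1),\qquad\qquad \Delta\le\frac{A^s}{\lambda}\sqrt{2s\epsilon}\quad(q=2). \tag{5}$$

If instead the $\hat u_j$ are the exact features of $m$ independent draws from $P$, with the same $\lambda$, then (5) holds for $\mathbb E\Delta$ with $\epsilon=1/m$.

Both proofs are in Appendix I. For the hinge loss, the constant does not grow with $s$, but each additional feature halves the exponent.

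## IV. Lower Bounds

An *estimator* is any possibly randomized function of $m$ independent draws. We use Le Cam's two-point bound together with Pinsker's inequality [13]. If the $s$th unit features of $P$ and $\tilde P$ are at distance $D$, then every estimator has expected error at least

$$\frac D2\left(1-\sqrt{m\,\chi^2(\tilde P\|P)/2}\right) \tag{6}$$

under one of them.

### A. Hinge Loss

Consider two support vectors whose difference lies almost in the span of the earlier features. After projection they form a short segment, of length $\kappa$ say, that is nearly perpendicular to the next feature. Tilting the span by about $\kappa^2$ can move the point of this segment nearest to the origin from one end to the other. The next feature then moves by $\kappa$. Appendix II arranges for this to happen at every step after the first.

*Theorem 2:* Let $q=1$, $s\ge1$, $\lambda\le1/(216s^2)$, and $0<\epsilon\le1$. There are two $(s,1)$-regular distributions $P$ and $\tilde P$ on the unit ball of $\mathbb R^{s+1}$, with the linear kernel, such that the following hold.

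1) Every estimator of $u_s$ from $m\le1/\epsilon$ draws has expected error at least $\epsilon^{1/2^s}/250$ under one of them.
2) Some $\epsilon$-accurate run for $P$ has $\|\hat u_s-u_s\|\ge\epsilon^{1/2^s}/100$.

Taking $\epsilon=1/m$ and applying Theorem 1 determines the minimax rate.

*Corollary 1:* For the hinge loss, $\lambda\le1/(216s^2)$, and every $m\ge1$,

$$\frac1{250}\,m^{-1/2^s}\ \le\ \inf_{\hat u}\sup_P\ \mathbb E\|\hat u-u_s\|\ \le\ \frac{578}{\rho^2\lambda^4}\,m^{-1/2^s}.$$

Here, the kernel is linear and $P$ ranges over the $(s,\rho)$-regular distributions on the unit ball of $\mathbb R^d$, for any $d>s$. The upper bound is attained by running MMDA on the sample.

For example, let $\rho=1$ and $\lambda=1/(216s^2)$. If $s\le(1-\delta)\log_2\log_2m$ for a fixed $\delta>0$, the upper bound tends to zero. If $s\ge\log_2\log_2m$, the lower bound is at least $1/500$.

### B. Squared Hinge Loss

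Squaring the loss restores the exponent $1/2$. However, the exponential dependence on $s$ in (5) cannot be removed.

*Theorem 3:* Let $q=2$, $s\ge2$, and $\lambda\le1/(32s^2)$, and put $N=(4\lambda s^2)^{-(s-1)}\ge8^{s-1}$. There are two $(s,1)$-regular distributions $P$ and $\tilde P$ on the unit ball of $\mathbb R^{s+1}$, with the linear kernel, such that the following hold.

1) Every estimator of $u_s$ from $m\le N$ draws has expected error at least $1/6$ under one of them.
2) Some $(2/N)$-accurate run for $P$ has $\|\hat u_s-u_s\|\ge0.6$.

The proof, in Appendix III, makes MMDA perform Gram–Schmidt orthogonalization on an ill-conditioned triangular matrix of a classical type.

### C. Running Times Independent of the Training Set Size

Fix $\lambda$, and consider an algorithm that reads at most $m$ patterns, however large the training set is. Give it a very large independent sample from $P$ or $\tilde P$. The patterns that it reads are independent draws, even if their positions are chosen adaptively. By the proof of Theorem 1, the features of the whole training set converge to those of its distribution. Hence, the first parts of Theorems 2 and 3 also apply to such algorithms.

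Under the conditions of these theorems, a sufficiently small constant worst-case error thus requires reading $2^{\Omega(2^s)}$ patterns for the hinge loss, and $2^{\Omega(s)}$ for the squared hinge loss. In particular, take $\lambda$ of order $1/s^2$. No algorithm whose running time is polynomial in $s$ and independent of the training set size can then guarantee closeness to the MMDA features.

## V. Complexity of Computing the Features

We now allow the algorithm to read the whole training set. The kernel is linear, the patterns are rational vectors in the unit ball, and time is counted in bit operations.

### A. Squared Hinge Loss

*Theorem 4:* Let $q=2$. Given $s$, rational $\lambda,\rho,\delta\in(0,1]$, and an $(s,\rho)$-regular training set, one can compute $u_1,\ldots,u_s$ within distance $\delta$ in time polynomial in the binary input length.

*Proof:* Put $\eta=\delta/(2A^s)$. At each step, solve the convex quadratic program exactly, which takes polynomial time [14]. Round its weight vector to a fixed dyadic grid with error at most $\eta$, and use the rounded vectors to express later constraints. All these programs have polynomial size.

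Let $\hat w_j$ be the Gram–Schmidt residuals of the rounded vectors. Projection does not increase distances, so each $\hat w_j$ is within $\eta$ of the solution of its program. By (8) in Appendix I, the normalized vectors have error at most $\delta/2$. Output them with a further error of at most $\delta/2$. ■

### B. Hinge Loss

The problem PosSLP is the following. Given a program $n_0=1$, $n_i=n_j\circ n_k$ with $j,k<i$ and $\circ\in\{+,-,\times\}$, decide whether its last value is positive. Allender *et al.* [15] showed that polynomial time with a PosSLP oracle captures exactly the Boolean problems decidable in polynomial time with exact unit-cost real arithmetic and rational constants. These include the comparison of sums of square roots. We know of no polynomial-time algorithm for PosSLP.

*Theorem 5:* Let $q=1$ and $C=1$. Given $s$ and an $(s,1)$-regular training set, it is PosSLP-hard to output a vector within distance $2/3$ of $u_s$.

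The reduction uses an intermediate model. A *segment program* is a list of instructions $(a,v)$, where $a$ and $v$ are rational vectors. Its state is a subspace $W$, initially $\{0\}$. With $\Pi=I-\Pi_W$, an instruction computes

$$\beta\in\arg\min_{|\beta|\le1}\|\Pi(a+\beta v)\|,\qquad r=\Pi(a+\beta v)$$

and adjoins $a+\beta v$ to $W$. The *residual* $r$ and the new state do not depend on how ties are broken. For a positive integer $K$, the program is *$K$-bounded* if $\|a\|,\|v\|\le K$ and $\|r\|\ge1/K$ for every instruction.

*Lemma 2:* Given $K$ and a $K$-bounded program, put $\gamma=1/(48K^3)$ and $L=8K/\gamma$. One can construct in polynomial time a hinge-loss configuration with four points per instruction, each of mass one or two, whose features are

$$w_{2j-1}=\frac{c_j+\bar r_j}{1+\|\bar r_j\|^2},\qquad w_{2j}=\frac1L\left(c_j-\frac{\bar r_j}{\|\bar r_j\|^2}\right).$$

Here, $\bar r_j$ is $\gamma$ times the $j$th residual, and the $c_j$ are additional coordinate vectors. These features have norms in $[1/L,1]$. The norms of the points are polynomial in $K$ and the program length.

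*Lemma 3:* From a PosSLP instance of length $T$, one can construct in polynomial time a $K$-bounded segment program whose last residual is $(f_*+e_*)/2$ for a positive instance and $(f_*-e_*)/2$ otherwise. Here, $e_*$ and $f_*$ are distinct, specified coordinate vectors. Both $K$ and a common denominator of all entries are polynomial in $T$.

The lemmas are proved in Appendices IV and V.

*Proof of Theorem 5:* Combine the two lemmas. Choose a polynomially bounded even integer $R\ge L$ that bounds the norms of all points. Replace each point $z$ of mass $p$ by $pR^2/2$ copies of each of $(z/R,1)$ and $(-z/R,-1)$. With $C=1$, the features of this training set are those of the configuration multiplied by $R$, so their norms are at least one.

Let $s$ be twice the program length. The last scaled residual $\bar r$ has norm at most $1/48$, and therefore

$$|e_*'u_s|=\frac1{\sqrt2\sqrt{1+\|\bar r\|^2}}>0.7.$$

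This coordinate is negative exactly for positive instances. Any vector within $2/3$ of $u_s$ reveals its sign. ■

### C. Uncorrelated Constraints

It was proposed in [4] to replace orthogonality by the constraints $u_i'\,\mathbb E[\varphi(x)\varphi(x)']\,w=0$. For the hinge loss, this removes neither obstruction.

*Corollary 2:* Theorem 5 holds with these uncorrelated constraints. So does Theorem 2, provided that $\lambda\le c/s^4$ for a suitable absolute constant $c>0$.

The proof is in Appendix VI.

## VI. Conclusion

We studied whether accurate individual SVM steps yield accurate MMDA features. For the hinge loss, in the regime of Corollary 1, each step halves the exponent of the minimax rate. Approximating the sequence is also PosSLP-hard. The squared hinge loss avoids both effects, which gives a further reason for its use in [4], although its worst-case sample size remains exponential in the number of features.

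These results concern the features themselves, and do not bound the accuracy of classifiers built on them. The hard distributions in Theorem 2 depend on the sample size. It remains open which distributional conditions make the cost polynomial in $s$, and what the exact rate is for a fixed Gaussian kernel.

## Appendix I: Proofs of Lemma 1 and Theorem 1

Write $F=F_P$ and $z=y(\varphi(x),1)$, so that $\|z\|\le\sqrt2$. If $v$ minimizes $F$ on a subspace, then

$$1\ge F(0)\ge F(v)+\tfrac\lambda2\|v\|^2\ge\lambda\|v\|^2.$$

Thus, $\|v\|\le B:=\lambda^{-1/2}$. For $q=2$, we also have $\mathbb E(1-z'v)_+^2\le2F(0)=1$.

*Proof of Lemma 1:* Let $v,\tilde v$ be the two minimizers, and let $\Pi,\tilde\Pi$ project onto their feasible spaces. Put $\theta=\|\Pi-\tilde\Pi\|=\|\Pi_W-\Pi_{\tilde W}\|\le1$. Both $\|\Pi\tilde v-\tilde v\|$ and $\|\tilde\Pi v-v\|$ are at most $\theta B$.

For $q=1$, the expected loss is $\sqrt2$-Lipschitz, and projection does not increase the regularizer. Hence,

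$$F(v)+\tfrac\lambda2\|\Pi\tilde v-v\|^2\le F(\Pi\tilde v)\le F(\tilde v)+\sqrt2\theta B\le F(\tilde\Pi v)+\sqrt2\theta B\le F(v)+2\sqrt2\theta B.$$

It follows that $\|v-\tilde v\|\le\theta B+(4\sqrt2\theta B/\lambda)^{1/2}\le7\lambda^{-3/2}\sqrt\theta$.

For $q=2$, the gradient is $3$-Lipschitz, and $\|\nabla F(\tilde v)\|\le\lambda B+\sqrt2\le3$. Since $\tilde\Pi\nabla F(\tilde v)=0$, we get $\|\Pi\nabla F(\Pi\tilde v)\|\le3\theta B+3\theta$. Strong convexity gives $\|\Pi\tilde v-v\|\le6\theta B/\lambda$, and so $\|v-\tilde v\|\le7\lambda^{-3/2}\theta$. ■

*Proof of Theorem 1:* Let $\hat W_j=\operatorname{span}(\hat w_1,\ldots,\hat w_j)$ and $\theta_j=\|\Pi_{\hat W_j}-\Pi_{W_j}\|$. Suppose first that

$$\|\hat w_j-w_j\|\le\eta+7\lambda^{-3/2}\theta_{j-1}^{q/2}\qquad(j\le s). \tag{7}$$

We have $\|\hat u_j-u_j\|\le2\|\hat w_j-w_j\|/\rho$ and $\theta_j\le\theta_{j-1}+\|\hat u_j-u_j\|$. Therefore, both $\theta_j$ and $\|\hat u_j-u_j\|$ are at most

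$$\frac{2\eta+15\,\theta_{j-1}^{q/2}}{\rho\lambda^{3/2}}.$$

If $\eta\le1$, induction bounds them by $T_j$, where $T_1=A\eta$ and $T_j=AT_{j-1}^{q/2}$. The induction uses $T_{j-1}^{q/2}\ge\eta$. Solving the recursion gives

$$\Delta\le A^2\eta^{2^{1-s}}\quad(q=1),\qquad\qquad\Delta\le A^s\eta\quad(q=2). \tag{8}$$

These bounds are trivial for $\eta>1$, since $\Delta\le2$.

In an $\epsilon$-accurate run, strong convexity places $(\hat w_j,\hat b_j)$ within $\sqrt{2\epsilon/\lambda}$ of $v_P(\hat W_{j-1})$. By Lemma 1, (7) holds with $\eta=\sqrt{2s\epsilon}/\lambda$.

Now let $\hat P$ be the empirical distribution, and put $v_j=v_P(W_{j-1})$. We use the standard stability argument for one SVM [5]. Optimality provides a measurable choice $\alpha(z)\in-\partial\ell(z'v_j)$ such that $\lambda v_j-\mathbb E[\alpha(z)z]$ is orthogonal to the feasible space. For both losses, $\mathbb E\alpha(z)^2\le1$. Replacing the expectation by the sample mean gives a subgradient of $F_{\hat P}$ at $v_j$. Hence, strong convexity yields

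$$\eta_j:=\|v_{\hat P}(W_{j-1})-v_j\|\le\frac1\lambda\left\|\frac1m\sum_{i=1}^m\alpha(z_i)z_i-\mathbb E[\alpha(z)z]\right\|.$$

As $W_{j-1}$ is not random, $\mathbb E\eta_j^2\le2/(\lambda^2m)$. Applying Lemma 1 to $\hat P$ gives (7) with $\eta=\max_j\eta_j$, and $\mathbb E\eta\le\sqrt{2s/m}/\lambda$.

In both cases, (5) follows from (8), Jensen's inequality, and $(2s)^{1/2^s}\le2$. ■

## Appendix II: Proof of Theorem 2

*1) Two Orthonormal Systems:* Put

$$\sigma=\epsilon^{1/2^s}/100,\qquad\sigma_j=\sigma^{2^{s-j}},\qquad c_j=\sqrt{1-\sigma_j^2}\qquad(1\le j\le s).$$

Thus, $\sigma_j^2=\sigma_{j-1}$. Starting from $g_1=e_1$, apply the rotations

$$f_j=c_jg_j+\sigma_je_{j+1},\qquad g_{j+1}=-\sigma_jg_j+c_je_{j+1}.$$

The $f_j$ are orthonormal, and $f_j\in\operatorname{span}(e_1,\ldots,e_{j+1})$.

By induction, $\|g_j\|_1\le2$, and the coordinate sum $\kappa_j$ of $g_j$ lies in $[0,1]$ because $\kappa_{j+1}=c_j-\sigma_j\kappa_j$. Consequently, $\|g_j-e_j\|_1\le3\sigma_j^2$ and $\|f_j-e_j\|_1\le\sigma_j+4\sigma_j^2$. Summing gives

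$$\sum_{j\le s}\|f_j-e_j\|_1\le1/50. \tag{9}$$

*2) The Configurations:* We define objectives $G$ and $\tilde G$ of the form (2). Put $t=\sigma_1/c_1\le\sqrt\epsilon/99$. Block 1 consists of $(e_1+e_2)/2$ and $(e_1-e_2)/2$. Their masses are $1,1$ in $G$ and $1+t,1-t$ in $\tilde G$.

For $2\le k\le s$, block $k$ is common to both configurations. It consists of three points of mass two:

$$a_k=e_k+2\sum_{i<k}e_i,\qquad\tilde a_k=\tau_kf_k+4\sum_{i<k}f_i,\qquad\bar a_k=4\sum_{i\le k}f_i-a_k,$$

where $\tau_k=a_k'f_k$. Set $\tau_1=c_1$. By (9), $|\tau_k-1|\le0.04$. Also,

$$a_k+\tilde a_k+\bar a_k=(\tau_k+4)f_k+8\sum_{i<k}f_i. \tag{10}$$

We claim that the features of $G$ are $w_j=e_j$, and those of $\tilde G$ are $\tilde w_j=f_j/\tau_j$.

*3) Active Points:* Let $w$ be $w_j$ or $\tilde w_j$. Block 1 is active, since $\|w\|<\sqrt2$. For $k\ge2$, (9) shows that the inner products of $(a_k,\tilde a_k,\bar a_k)$ with either $e_j$ or $f_j$ are within $0.08$ of $(2,4,2)$ if $k>j$, and of $(0,0,0)$ if $k<j$. Thus, later blocks are inactive and earlier blocks are active.

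For $j\ge2$, the corresponding inner product of $\bar a_j$ is within $0.08$ of three, so this point is inactive. By definition,

$$a_j'w_j=a_j'\tilde w_j=\tilde a_j'\tilde w_j=1.$$

Finally, $\tau_j=c_j(c_{j-1}-2\sigma_{j-1}\kappa_{j-1})\ge c_jc_{j-1}-2\sigma_{j-1}$, and hence

$$\tilde a_j'w_j=\tau_jc_jc_{j-1}+4\sigma_{j-1}\ge1-\sigma_j^2-\sigma_{j-1}^2+2\sigma_{j-1}\ge1.$$

This is the inequality that permits $\sigma_j=\sqrt{\sigma_{j-1}}$.

*4) Optimality:* Block 1 contributes $e_1=w_1$ in $G$, and $e_1+te_2=\tilde w_1$ in $\tilde G$. This verifies (3) for $j=1$. Let $j\ge2$, and assume the claim for smaller indices.

In $\tilde G$, the earlier blocks contribute a vector in $\operatorname{span}(f_1,\ldots,f_{j-1})$, by (10). Let $\tilde a_j$ contribute $\tau_j^{-2}\tilde a_j$, which is allowed because $\tau_j^{-2}\le2$. Let $a_j$ contribute zero. Then (3) holds for $\tilde w_j$.

In $G$, the earlier blocks contribute a vector in $\operatorname{span}(e_1,\ldots,e_j)$. Its $e_j$-coordinate $\mu$ is zero for $j=2$ and $2(\tau_{j-1}+4)\sigma_{j-1}$ otherwise, so $0\le\mu\le1$. Let $a_j$ contribute $(1-\mu)a_j$, and let $\tilde a_j$ contribute zero. Then (3) holds for $w_j$. The claim follows.

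*5) The Bounds:* All points have norm at most $R=6\sqrt s$, and the total mass is at most $6s$. For $\lambda\le1/(216s^2)$, Section II-B therefore gives $(s,1)$-regular distributions $P$ and $\tilde P$. They satisfy

$$\|f_s-e_s\|\ge\sigma,\qquad\chi^2(\tilde P\|P)=2\lambda R^2t^2\le t^2.$$

Part 1 follows from (6).

Near $\tilde w_j$, the difference $\tilde G-G$ is linear with gradient $-te_2$. Thus, $\tilde w_j$ is within $t^2/2$ of optimal for $G$, given $\tilde w_1,\ldots,\tilde w_{j-1}$. Moreover, $G\ge1/2$ everywhere, by the regularizer if $\|w\|\ge1$ and by block 1 otherwise. By (4), the pairs $(R\tilde w_j,0)$ form a $t^2$-accurate run for $P$. Since $t^2\le\epsilon$, part 2 follows. ■

## Appendix III: Proof of Theorem 3

Use coordinates $e_0,\ldots,e_s$. Put

$$M=(2\lambda s^2)^{-1/2}\ge4,\qquad t=M^{-1}(M-1)^{2-s},\qquad\Lambda=2-t^2.$$

Then $t\le1/4$ and $t^2\le(3M/4)^{2-2s}\le1/N$. The two configurations contain the following points:

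1) $z_j=e_j+M\sum_{1\le i<j}e_i$ for $2\le j\le s$, each of mass one;
2) $\pm e_i$ for $1\le i\le s$, each of mass $(1-t^2)/2$;
3) $e_1\pm e_0$, with masses $1/2$ in $G$ and $(1\pm t)/2$ in $\tilde G$.

Write $z_1=e_1+te_0$. For $\|w\|<1/\sqrt2$, expanding the squares gives

$$2\tilde G(w)=\Lambda\|w\|^2+\sum_{j=1}^s(1-z_j'w)_+^2+\text{const},\qquad G(w)-\tilde G(w)=t\,(e_0'w)(1-e_1'w). \tag{11}$$

Define $\psi_1=t$ and $\psi_j=-M\sum_{i<j}\psi_i$ for $j\ge2$. Then $|\psi_j|=M(M-1)^{j-2}t$ for $j\ge2$. In particular, $|\psi_s|=1$ and $|\psi_{j-1}|\le|\psi_j|/3$.

The vector $n_j=e_0-\sum_{1\le i\le j}\psi_ie_i$ is orthogonal to $z_1,\ldots,z_j$. Hence, the Gram–Schmidt residual of $z_j$ is

$$r_j=e_j+\psi_j\,n_{j-1}/\|n_{j-1}\|^2,\qquad1\le\|r_j\|^2\le2.$$

For $k>j$, we have

$$z_k'r_j=M-M\psi_j\Big(\sum_{i<j}\psi_i\Big)\Big/\|n_{j-1}\|^2\ge M.$$

Put $\tilde w_j=r_j/(\Lambda+\|r_j\|^2)$. Its norm lies in $[1/4,1/2]$, and $z_k'\tilde w_j\ge1$ for $k>j$. By (11),

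$$\nabla\tilde G(\tilde w_j)=\frac{\Lambda(r_j-z_j)}{\Lambda+\|r_j\|^2}-\sum_{i<j}z_i\in\operatorname{span}(z_1,\ldots,z_{j-1}).$$

Thus, the $\tilde w_j$ are the features of $\tilde G$. Similarly, at $w_j=e_j/(\Lambda+1)$ all later $z_k$ are inactive, and $\nabla G(w_j)\in\operatorname{span}(e_1,\ldots,e_{j-1})$. These are therefore the features of $G$.

Since $\|n_{s-1}\|^2\le9/8$, the $e_0$-coordinate of $r_s/\|r_s\|$ has magnitude at least $8/(9\sqrt2)>0.6$. The two $s$th unit features are at least this far apart.

Take $R=M\sqrt s$. The total mass is at most $2s$ and $\lambda R^2=1/(2s)$, so Section II-B gives two $(s,1)$-regular distributions. Their $\chi^2$ divergence is $t^2/(2s)\le1/(4N)$. Part 1 follows from (6).

By (11), the two gradients differ by at most $3t/2$ at $\tilde w_j$. Thus, $\tilde w_j$ is within $9t^2/8$ of optimal for $G$ under its constraints. The points $\pm e_i$ ensure that $G\ge s(1-t^2)/2\ge15/16$ everywhere. The relative error is therefore at most $2t^2\le2/N$, which proves part 2. ■

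## Appendix IV: Proof of Lemma 2

Multiply all instructions by $\gamma$. This preserves the states and the values of $\beta$. In this appendix, $a,v,r$ denote the scaled vectors, so that

$$\|a\|,\|v\|,\|r\|\le\gamma K\le\tfrac14,\qquad L\|r\|\ge8,\qquad L\|r\|^2\le\tfrac16. \tag{12}$$

For instruction $j$, write $c=c_j$ and $h=2L\sum_{i<j}c_i$. Its block consists of

$$z_\pm=c+a\pm v+h,\qquad z_0=2c-a+h,\qquad z_1=Lc+h,$$

where $z_0$ has mass two and the others have mass one. Constructing these points does not require running the program.

Assume inductively that the first $2j-2$ features span $V=W\oplus\operatorname{span}(c_1,\ldots,c_{j-1})$, where $W$ is the current state. The two proposed features are orthogonal to $V$ and to each other. By (12), $\|w_{2j-1}\|\le1$ and $\|w_{2j}\|\le1/4$. Each has $c$-coordinate at least $1/L$ and is orthogonal to every other $c_i$.

The component of any point orthogonal to all the $c_i$ has norm at most $1/2$. Hence, at both proposed features, all earlier blocks are active. Their total contribution lies in $V$, because the weighted sum of a block is $(6+L)c+5h$. Every later point contains the term $2Lc$, so its inner product is at least $2-1/2$, and it is inactive. Only block $j$ remains to be checked.

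*First feature.* The vector $r$ is the point nearest to the origin in the segment with ends $\Pi(a\pm v)$. Therefore, $(a\pm v)'r\ge\|r\|^2$, with equality whenever the weight $(1\pm\beta)/2$ is positive. It follows that $z_\pm'w_{2j-1}\ge1$, with equality in the same cases. By (12), $z_0$ and $z_1$ are inactive. The admissible multipliers

$$\alpha_\pm=\frac{1\pm\beta}{2(1+\|r\|^2)}$$

give a contribution congruent to $w_{2j-1}$ modulo $V$. This verifies (3).

*Second feature.* Since $\|w_{2j}\|\le1/4$ and $h'w_{2j}=0$, the points $z_\pm$ and $z_0$ are active. They contribute $6c$ modulo $V$. Also, $z_1'w_{2j}=1$. Modulo $V+\operatorname{span}(c+r)$, we have

$$w_{2j}\equiv\mu c,\qquad\mu=(1+\|r\|^{-2})/L.$$

By (12), $\mu\ge6$ and $\mu/L\le2/(L\|r\|)^2\le1$. Giving $z_1$ the multiplier $(\mu-6)/L$ verifies (3).

The two features span $\operatorname{span}(c,r)$, which completes the induction. ■

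## Appendix V: Proof of Lemma 3

Replacing the output $n$ by $2n-1$, we may assume that the last value $n_T$ is nonzero and $T\ge1$. Put $k=4(T+1)^2$.

Between the operations below, the state $W$ is a direct sum of subspaces supported on disjoint groups of coordinates. A coordinate is *fresh* if no earlier instruction has used it. To *erase* a coordinate $f$ is to execute $(f,0)$. Whenever $\Pi v\ne0$, the value of $\beta$ is obtained by clipping

$$\beta^\circ=-\frac{(\Pi a)'(\Pi v)}{\|\Pi v\|^2}$$

to $[-1,1]$.

*1) Registers and Gates:* A *register* with value $x$ is a group of coordinates $e,f_1,\ldots,f_l$, with $l\le k$, in which the state is spanned by

$$e+x(f_1+\cdots+f_l).$$

We call $e$ its *pivot* and the $f_i$ its *slots*. Erasing a slot leaves a register with the same value and one slot fewer. A register with a given rational value is created by one instruction with $v=0$.

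A *gate* takes distinct registers with values $x_i$, where $X=\max_i|x_i|\le1/k$, and coefficients $\mu_i\in\frac14\mathbb Z$ with $\sum_i|\mu_i|\le2$. Select two slots $f_i,\bar f_i$ from each input. Take a fresh pivot $e_{\rm out}$, and let $f_{\rm out}$ be the sum of the desired number of fresh output slots. Execute

$$v=f_{\rm out}+\sum_i\bar f_i,\qquad a=e_{\rm out}+D\sum_i\mu_if_i,\qquad\text{where }D=\|v\|^2.$$

Let $N_i\in[1,1+kX^2]$ be the squared norm of the $i$th register vector. Then $(\Pi f_i)'(\Pi\bar f_i)=-x_i^2/N_i$ and $\|\Pi\bar f_i\|^2=1-x_i^2/N_i$. Since $D$ is at least the number of inputs,

$$\beta^\circ=\frac{D\sum_i\mu_ix_i^2/N_i}{D-\sum_ix_i^2/N_i}=\sum_i\mu_ix_i^2(1+\zeta_i),\qquad|\zeta_i|\le kX^2. \tag{13}$$

No clipping occurs. After the selected slots are erased, the inputs retain their values, and $e_{\rm out}+\beta f_{\rm out}$ is a new register with value (13). Each register is created with two slots for every gate that will read it, plus one spare slot where stated.

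*2) Small Numbers:* Create a register with value $\delta_0=1/k$. Applying the one-input gate with coefficient one repeatedly produces $\delta_1,\ldots,\delta_J$ with

$$\delta_i^2/2\le\delta_{i+1}\le2\delta_i^2. \tag{14}$$

Each of $\delta_0,\ldots,\delta_J$ receives a spare slot. From (14), $2\delta_{i+1}\le(2\delta_i)^2$, and so $\delta_i\le2^{-2^i}$.

Put $B=4\cdot2^{2^T}$. Choose $I=O(T)$ such that $2k(5B)^{T+4}\le2^{2^I}$, and set $\delta=\delta_I$ and $J=I+T+2$. Then

$$2k\delta(5B)^{T+4}\le1,\qquad\delta_J\le(2\delta)^{2^{T+2}}\le\delta^{2^{T+1}}. \tag{15}$$

*3) Arithmetic:* Layer $l$ has one register for each expression $n_i+n_j$ and $n_i-n_j$ with $0\le i,j\le l$. The value $\nu$ of any such expression satisfies $|\nu|+1\le B$.

Each of $n_0,\ldots,n_{l+1}$ is a signed sum of at most two products $n_in_j$ with $i,j\le l$, because $n_0=1$. Moreover,

$$n_in_j=\tfrac14\left((n_i+n_j)^2-(n_i-n_j)^2\right).$$

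Thus, each expression in layer $l+1$ is a combination of squares from layer $l$ with admissible gate coefficients. We compute it by the corresponding gate. The two expressions in layer 0 have values two and zero, and are computed from $\delta$ by gates with these coefficients. No register needs more than $k$ slots.

We claim that a register for $\nu$ in layer $l$ has value $\delta^{2^{l+1}}(\nu+\omega)$, where

$$|\omega|\le E_l:=2k\delta B^4(5B)^l\le1.$$

For $l=0$, this follows from (13). If it holds in layer $l$, then $X\le\delta^2B\le1/k$. By (13), the error in the next layer is then at most

$$2\left(2BE_l+B^2kX^2\right)\le4BE_l+2k\delta B^4\le E_{l+1}.$$

This proves the claim.

Give the register for $n_T+n_T$ in layer $T$ one spare slot. Since $|2n_T|\ge2$, its value $\sigma$ has the sign of $n_T$. By (15), it also satisfies $\delta_J\le|\sigma|\le1$.

*4) Amplification:* A *signal* with value $\sigma$ is a group of coordinates, with two distinguished members $g$ and $o$, in which the orthogonal complement of the state is spanned by a vector $n$ satisfying

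$$n'g=1,\qquad n'o=-\sigma,\qquad\|n\|^2\le2.$$

A one-slot register $e+\sigma f$ with $|\sigma|\le1$ is a signal, with $g=f$, $o=e$, and $n=f-\sigma e$.

Take a signal and a separate one-slot register $e+\kappa f$, where $0<\kappa\le1/2$ and $\kappa^2\le2|\sigma|$. With $e_{\rm out}$ fresh, execute $a=e_{\rm out}-5g$, $v=o+e$. Then

$$\beta^\circ=-\frac{5\sigma}{\sigma^2+\|n\|^2\kappa^2/(1+\kappa^2)}.$$

The denominator is at most $5|\sigma|$, so $\beta=-\operatorname{sign}\sigma$.

Now erase $g$. Since $n'g\ne0$, the whole old signal group enters $W$. On the coordinates $e_{\rm out},e,f$, the state is spanned by $e_{\rm out}+\beta e$ and $e+\kappa f$. Its complement is spanned by $f-\kappa e+\beta\kappa e_{\rm out}$. This is a signal with $g=f$, $o=e_{\rm out}$, and value $\kappa\operatorname{sign}\sigma$.

Apply this operation with $\kappa=\delta_J,\delta_{J-1},\ldots,\delta_0$. Its hypothesis holds initially because $\delta_J\le|\sigma|$, and subsequently by (14). The resulting signal has value $\sigma=\operatorname{sign}(n_T)/k$.

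*5) Output:* With $e_*,f_*$ fresh, execute $a=e_*-3kg$, $v=o+f_*$. Here, $\beta^\circ=-3k\sigma/(\sigma^2+\|n\|^2)$, so again $\beta=-\operatorname{sign}\sigma$. After erasing $g$, the state on these two coordinates is spanned by $e_*-\operatorname{sign}(n_T)f_*$. The final instruction $(f_*,0)$ has residual $(f_*+\operatorname{sign}(n_T)e_*)/2$, as required.

*6) Boundedness:* There are polynomially many instructions. Their entries are polynomially bounded multiples of $1/(4k)$, and can be written down without evaluating any register.

The final residual has norm $1/\sqrt2$. Every other instruction, apart from erasures, has a fresh pivot with coefficient one in $a$ and zero in $v$. Its residual therefore has norm at least one.

It remains to consider the erasure of a coordinate $f$ after an instruction that adjoined a vector $p$ with fresh pivot $e_{\rm out}$. If $f$ is a slot of a register with pivot $e$ and value $x$, put $n=f-xe$. If it is the coordinate $g$ of a signal, let $n$ be the vector defining that signal. In both cases,

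$$n-(p'n)e_{\rm out}$$

is orthogonal to the earlier state, to $p$, and to all coordinates erased since $p$ was adjoined. It has $f$-coordinate one and norm at most $2+2\|p\|$. Hence, the residual has norm at least $1/(2+2\|p\|)$. The program is therefore $K$-bounded for a polynomial $K$. ■

## Appendix VI: Proof of Corollary 2

The two types of constraints coincide when $S=\sum_ip_iz_iz_i'$ is a multiple of the identity. We enforce this by adding pairs of points $\pm v$ of equal mass. If $|v'w|<1$ at every feature $w$, both points are active and their contributions cancel. Thus, (3) and the features are unchanged.

For Theorem 5, all coordinates are polynomially bounded multiples of $1/Q$ for a polynomially bounded integer $Q$, and the features of the configuration have norm at most one. Cancel each off-diagonal entry of $S$ by unit-mass pairs with $v=(e_i\pm e_j)/(2Q)$. Then equalize the diagonal by pairs with $v=e_i/(2Q)$. Each pair changes the relevant entry by $1/(2Q^2)$, so polynomially many suffice.

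For Theorem 2, first add the pairs $\pm(e_1+e_2)/2$ and $\pm(e_1-e_2)/2$. Give each point mass one in $G$. In $\tilde G$, use mass $1-t/2$ for the points of the first pair and $1+t/2$ for those of the second. The two configurations now have the same matrix $S$, with $\|S\|=O(s^2)$.

Use the eigenvectors of $\|S\|I-S$ to represent this matrix by common pairs with $\|v\|=1/2$. Their total mass is $O(s^3)$, so Section II-B applies with $R=6\sqrt s$ when $\lambda\le c/s^4$. The $\chi^2$ divergence is at most $3\lambda R^2t^2\le t^2$, and the rest of Appendix II is unchanged. ■
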